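# A Short Proof that Teachability Is Strictly Stronger than Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract** Shinohara and Miyano proved that every concept class teachable by examples is PAC-learnable, and that the converse fails. This paper derives both statements from one union bound, taken over the samples available to a teacher. The proof is self-contained. It uses neither keys nor a bound on the number of concepts.

**Keywords:** Teaching, PAC-learning, Consistent Learner, Occam's Razor.

## 1 Introduction

A concept class is teachable if a few well-chosen examples lead *every* consistent learner to the target. The main theorem of Shinohara and Miyano [7, Theorem 1] says that this property is strictly stronger than learnability in the sense of Valiant [8]. We reprove it with the definitions unchanged.

The proof in [7] bounds the number of concepts and then quotes Natarajan's theorem [6] that a class of polynomial dimension is learnable. For the separation, it counts a particular class and constructs a family of adversarial learners. The shortest route we know from the literature has the same outline. It combines a count of teaching sets, as in [4], with the Occam bound of Blumer et al. [1] and the class of singletons and the empty set, as in Goldman and Kearns [2].

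We instead apply the teaching assumption to the learner's *hypothesis*. A wrong hypothesis is then the learner's own answer to some short sample, and random examples are likely to refute all such answers. This needs only one consistent learner, so it also proves that the separating class is learnable. Changing one value of that class's learner shows that it is not teachable.

The ingredients are not new. The probability estimate is that of [1]. The count of short samples occurs in [7, Proposition 1], and Littlestone and Warmuth [5] take a union bound over hypotheses reconstructed from short samples. The separating class is that of [2], and is essentially that of [7].

Our proof removes several steps of [7] and proves the estimate that is quoted there. Against the route through [1, 2, 4] the gain is modest: there are fewer steps, but the underlying idea is the same. Section 4, which the proof does not use, gives two reasons to expect little further gain.

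## 2 Preliminaries on Learnabilities

We use the notation of [7]. Put $X=\{0,1\}^*$, and write $\lambda$ for the null string. The set $X_n$ of strings of length at most $n$ has $2^{n+1}-1$ elements. A *concept* is a set $c\subseteq X$, identified with its characteristic function, and $c_n=c\cap X_n$. A *concept class* $C$ is any nonempty set of concepts. Symmetric difference is written $\oplus$. Polynomials are nondecreasing, and their values are rounded up.

For $\bar x=(x_1,\dots,x_m)\in X^m$, the *sample* of $c$ on $\bar x$ is
$$sam_c(\bar x)=(\langle x_1,c(x_1)\rangle,\dots,\langle x_m,c(x_m)\rangle).$$
Let $S_C$ be the set of samples of members of $C$. A *learn mapping* is a function $A:S_C\to C$. It is *consistent* if $A(s)$ agrees with all labels in $s$, for every $s\in S_C$.

**Definition 1** $C$ is *learnable by* $A$ if some polynomial $q$ satisfies (1):

(1) For all $n\ge0$, $c\in C$, $\varepsilon,\delta\in(0,1)$ and distributions $P$ on $X_n$, if $\bar x$ consists of $q(n,1/\varepsilon,1/\delta)$ independent draws from $P$, then $P(c\oplus A(sam_c(\bar x)))<\varepsilon$ with probability greater than $1-\delta$.

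$C$ is *learnable* if it is learnable by some learn mapping.

**Definition 2** $C$ is *learnable from selected examples by* $A$ if some polynomial $p$ satisfies (2):

(2) For all $n\ge0$ and $h\in C$, some $\bar z\in X_n^{p(n)}$ gives $A(sam_h(\bar z))_n=h_n$.

The next proposition contains the only probability estimate we need.

**Proposition 1** If $C$ is learnable from selected examples by a consistent $A$, then $C$ is learnable by the same $A$.

**Proof** Fix $n,c,\varepsilon,\delta,P$. Let $S\subseteq S_C$ consist of the samples of size $p(n)$ on $X_n$, so that $|S|\le(2|X_n|)^{p(n)}\le 2^{(n+2)p(n)}$. Call $s\in S$ *bad* if $P(c\oplus A(s))\ge\varepsilon$.

Draw $\bar x$ from $P^m$ and put $h=A(sam_c(\bar x))$. By (2), $h_n=A(s)_n$ for some $s\in S$. If $P(c\oplus h)\ge\varepsilon$, then this $s$ is bad, and yet $A(s)$ agrees with $c$ on all of $\bar x$, because $h$ does. For each fixed bad $s$, such agreement has probability at most $(1-\varepsilon)^m\le e^{-\varepsilon m}$. Hence
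$$\Pr[\,P(c\oplus h)\ge\varepsilon\,]\;\le\;2^{(n+2)p(n)}e^{-\varepsilon m}\;\le\;e^{-1/\delta}\;<\;\delta$$
whenever $m\ge\big((n+2)p(n)+1/\delta\big)/\varepsilon$. Any polynomial $q$ dominating this bound satisfies (1). □

## 3 Teachability

Definition 2 concerns one learner. Teachability asks for a sample that works for all consistent learners at once.

**Definition 3** $C$ is *teachable by examples* if some polynomial $p$ satisfies (3):

(3) For all $n\ge0$ and $c\in C$, some $\bar x\in X_n^{p(n)}$ gives $A(sam_c(\bar x))_n=c_n$ for every consistent learn mapping $A$.

**Theorem 1** ([7])

(a) Every class that is teachable by examples is learnable.

(b) Some learnable class is not teachable by examples.

**Proof** (a) For each $s\in S_C$, let $A(s)$ be any member of $C$ of which $s$ is a sample. Then $A$ is consistent, so (3) gives (2), and Proposition 1 applies.

(b) Let $C=\{c\subseteq X : |c|\le1\}$, and let $A(s)$ be the set of strings labelled 1 in $s$. This is a consistent learn mapping. It satisfies (2) with one example: use the element of $h_n$ if there is one, and $\lambda$ otherwise. So $C$ is learnable by Proposition 1.

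Given a polynomial $p$, take $n$ with $p(n)<|X_n|$. Any $\bar x\in X_n^{p(n)}$ omits some $y\in X_n$. Change the value of $A$ at the single sample $sam_\emptyset(\bar x)$ to $\{y\}$. The mapping stays consistent, since $y$ does not occur in $\bar x$, but $\{y\}_n\ne\emptyset$. Thus (3) fails for $c=\emptyset$. □

This completes the proof. The following table compares its steps with the original ones.

| Step | In [7] | Here |
|---|---|---|
| Teachable implies learnable | count concepts, then quote [6] | Proposition 1 |
| The example is learnable | count concepts, then quote [6] | Proposition 1 with $p=1$ |
| The example is not teachable | define learners by three cases and verify them | change one value of $A$ |

## 4 Burden of a Proof

Our proof retains an Occam-type estimate and the class of singletons. We show that both are closely tied to the statement itself.

- Part (a) implies Natarajan's theorem, as quoted in Section 1, by a reduction that contains no probability estimate.
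- Every example for part (b) contains large families of singletons, up to relabelling.

These facts are not lower bounds on the length of a proof.

### 4.1 Teachability and polynomial dimension

Put $C_n=\{c_n : c\in C\}$. The class $C$ has *polynomial dimension* [6] if $|C_n|\le2^{d(n)}$ for some polynomial $d$ and all $n$. We adapt a device from [2], which adds instances whose labels identify the concept.

**Proposition 2** For every class $C$ of polynomial dimension there is a class $D$, teachable by examples, such that a learn mapping by which $D$ is learnable yields one by which $C$ is learnable.

**Proof** We may take $d$ to have positive integer coefficients. If $d(n)\le2^n$, fix a set $T_n$ of $d(n)$ strings of length $n+1$ beginning with 1, and an injection $f_n:C_n\to2^{T_n}$. For all other $n$, let $f_n$ be constantly $\emptyset$. Define
$$\hat c=\{0x : x\in c\}\cup\bigcup_{n\ge0}f_n(c_n),\qquad D=\{\hat c : c\in C\}.$$
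The map $c\mapsto\hat c$ is injective, $\hat c_0$ is always empty, and $\hat c_{n+1}$ depends only on $c_n$.

If $d(n)\le2^n$, the labels of $\hat c$ on $T_n$ determine $c_n$, and hence $\hat c_{n+1}$. Otherwise $|X_{n+1}|<4d(n)$, and the teacher can list all of $X_{n+1}$. Padding these lists with copies of $\lambda$ shows that $D$ satisfies (3) with $p=4d$.

Suppose that $D$ is learnable by $B$ with polynomial $q$. Given a sample of $c$, prefix 0 to each string to obtain a sample of $\hat c$. If $B$ returns $\hat h$, return $h$. The image $P'$ of $P$ under $x\mapsto0x$ is a distribution on $X_{n+1}$, and $P(c\oplus h)=P'(\hat c\oplus\hat h)$. So (1) holds for $C$ with $q(n+1,1/\varepsilon,1/\delta)$. □

### 4.2 Singletons are unavoidable

The following is the observation of Hanneke and Yang [3, Lemma 14] that a minimal teaching set is a "star", restated for Definition 3.

**Proposition 3** Suppose that $C$ is not teachable by examples. For every polynomial $p$ there are $n\ge0$, $c\in C$ and $T\subseteq X_n$ with $|T|>p(n)$ such that the family $\{(h\oplus c)\cap T : h\in C\}$ contains $\emptyset$ and all singletons of $T$.

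**Proof** Take $n$ and $c$ for which (3) fails. Let $T\subseteq X_n$ be minimal under inclusion such that every $h\in C$ agreeing with $c$ on $T$ has $h_n=c_n$. Then $|T|>p(n)$, since otherwise a list of $T$, padded with copies of $\lambda$, would satisfy (3) for this $n$ and $c$.

For $y\in T$, minimality gives an $h\in C$ that agrees with $c$ on $T-\{y\}$ and has $h_n\ne c_n$. This $h$ must differ from $c$ at $y$, so $(h\oplus c)\cap T=\{y\}$. The choice $h=c$ gives $\emptyset$. □

## 5 Conclusion

Theorem 1 reflects the difference between one learner and all learners. If one consistent learner can be taught with polynomially many examples, then it also learns from random examples. Teaching all consistent learners can cost exponentially more, because any string the teacher omits may mislead one of them.
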